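# Identification of a Nonlinear Diffusion Law from a Single Experiment on a Convex Domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of the convex function $\sigma$ in $-\operatorname{div}\partial\sigma(\nabla u)\ni f$, with $f$ bounded and $u=0$ on the boundary of a smooth bounded convex domain in $\mathbb R^n$. The data are one state $u\in C^1(\bar\Omega)$ and its boundary flux. Suppose that $\sigma$ is locally $C^{1,1}$ and locally uniformly convex, and that the normal derivative of $u$ is negative. We prove that these data determine $\sigma$ up to a constant, among all convex functions, on an explicit neighborhood of the origin. No isotropy or analyticity is assumed. It follows that the primal-dual method of Chavent, Kunisch and Roberts, supplied with the flux, converges on that neighborhood without regularization. For $C^{2,\alpha}$ states and laws with fixed two-sided Hessian bounds we obtain Hölder stability. Laws that are singular at the origin, such as power laws, are treated within a smaller class of competitors.

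**Key-words:** parameter estimation, Fenchel duality, identifiability, quasilinear elliptic equations, maximum principle

## 1 Introduction

This paper concerns the amount of information that one experiment carries about a nonlinear constitutive law. The model is

$$-\operatorname{div}\partial\sigma(\nabla u)\ni f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$

and the unknown is the convex function $\sigma:\mathbb R^n\to\mathbb R$. Such equations describe antiplane shear, non-Newtonian flow along a duct, and planar magnetostatics in saturating anisotropic media.

Chavent, Kunisch and Roberts [8] proposed to estimate parameters by adding to the data misfit the sum of the primal and dual energies. Problem (1.1) is their Example 2.3, and its formulation is analyzed by Barbu and Kunisch [4]. Apart from growth bounds, it asks only that $\sigma$ be convex. The convergence theory of [8], however, is for a linear equation, and its limit is a minimizer of a regularized least squares problem. It leaves open whether the data determine the law, and hence whether the method can find it.

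Let us recall what is known. A scalar coefficient $a(x)$ in a linear equation can, under suitable conditions, be recovered from one interior solution [1, 15]. Anisotropic coefficients can be recovered from several well-chosen solutions [3]. For gradient-dependent laws, the uniqueness theorems of [12, 19] use the Dirichlet-to-Neumann map, that is, infinitely many experiments. In solid mechanics, laws are computed from measured displacement fields and forces [10, 16], and for isotropic materials the stress can be obtained from a hyperbolic system [7]. We know of no earlier uniqueness theorem for a general anisotropic $\sigma$ from one experiment of the form (1.1).

The difficulty is that the flux inside $\Omega$ is unknown. If two laws have the same state, their difference $\tau$ formally satisfies

$$D^2u(x):D^2\tau(\nabla u(x))=0.\tag{1.2}$$

The Hessian of $u$ has no sign and $\nabla u$ need not be injective. Thus (1.2) is a degenerate equation of mixed type, posed on several sheets over the space of gradients.

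Let $\Omega$ be smooth and convex, $f$ bounded and $u\in C^1(\bar\Omega)$. Let $S$ be the union of the segments $[0,\nabla u(x)]$, $x\in\partial\Omega$. Call $\sigma$ *regular* where it is locally $C^{1,1}$ and locally uniformly convex. We prove the following.

- If $\sigma$ is regular everywhere and $\partial_\nu u<0$, then $u$ and the boundary flux determine $\sigma$ on $S$, up to a constant, among **all** convex functions. For laws with two-sided Hessian bounds, a large enough constant source makes $S$ contain any prescribed ball.
- If $\sigma$ is regular only away from the origin, the same conclusion holds, with no sign condition, among laws that are locally $C^{1,1}$ away from the origin.
- In both cases, the minimizers of the unregularized primal-dual problem over a closed class of such competitors, with quadratic growth bounds, converge to $\sigma$ on $S$, up to constants, as the noise vanishes.
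- For $C^{2,\alpha}$ states with $\partial_\nu u<0$ and laws with fixed two-sided Hessian bounds, the error is bounded by a power of the primal-dual cost.

The proof retains (1.2) only at points where $u$ lies below its tangent plane. There the equation is elliptic. Convexity of $\Omega$ ensures that the gradients of these points fill $S$, apart from the origin and a set on which the flux data provide a boundary condition. The resulting equation is not uniformly elliptic. But the change of variables $p=\nabla u(x)$ gives exactly the integrability required by the Alexandrov–Bakelman–Pucci inequality.

The sliding of paraboloids is taken from Savin [21], and the use of that inequality with a Neumann condition from Cabré [6]. Interior estimates under integrability conditions on the ellipticity are found in [2, 5, 14], and contact sets are compared across scales in [18]. What we add is the reduction of the inverse problem to this setting, together with a maximum principle that handles its boundary condition and its nonsmooth competitors.

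In §2 we give the formulation and some examples. Identifiability is proved in §3, stability in §4 and convergence in §5. In §6 we show that for $n=2$, under additional smoothness, knowledge of the law near the origin can replace the flux.

## 2 Primal-dual formulation with flux data

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded convex domain with $C^{2,\alpha}$ boundary, $0<\alpha<1$. Its outer unit normal is $\nu$, and $f\in L^\infty(\Omega)$. We write $A:B=\operatorname{tr}(AB)$, and $c$ denotes constants that may change from line to line.

A *law* is a convex function $\sigma:\mathbb R^n\to\mathbb R$. A pair $(v,r)\in H_0^1(\Omega)\times L^2(\Omega)^n$ is *admissible* if $-\operatorname{div}r=f$. Its total energy is

$$\mathcal E(\sigma,v,r)=\int_\Omega\big(\sigma(\nabla v)-fv+\sigma^*(r)\big)=\int_\Omega\big(\sigma(\nabla v)+\sigma^*(r)-r\cdot\nabla v\big)\ge0.\tag{2.1}$$

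An admissible pair $(u,q)$ is an *equilibrium* for $\sigma$ if its total energy vanishes, that is, if $q\in\partial\sigma(\nabla u)$ a.e. We call $u$ the *state* and $g=q\cdot\nu\in H^{-1/2}(\partial\Omega)$ the *boundary flux*. The sign of $q$ is opposite to that in [8].

For fixed positive constants we define

$$\mathcal C=\{\sigma\text{ convex}:\ \beta_1|p|^2-\beta_0\le\sigma(p)\le\beta_2|p|^2+\beta_0\},$$

$$\mathcal C_{\lambda,\Lambda}=\{\sigma\in C^{1,1}_{loc}(\mathbb R^n):\ \lambda I\le D^2\sigma\le\Lambda I\ \text{a.e.}\}.$$

The first is the type of parameter set used in [8]. Given measurements $z$ of $u$ and $g^\delta$ of $g$, and a set $\mathcal A\subset\mathcal C$, we consider

$$\min\Big\{\tfrac12\|v-z\|_{L^2}^2+\tfrac12\|r\cdot\nu-g^\delta\|_{H^{-1/2}}^2+\tfrac1\varepsilon\mathcal E(\tilde\sigma,v,r)\Big\}\tag{$\mathcal P_\varepsilon$}$$

over $\tilde\sigma\in\mathcal A$ and admissible $(v,r)$. There is no regularization term.

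A law is *regular* in an open set $O$ if each point of $O$ has a neighborhood in which $\sigma$ is $C^{1,1}$ and $D^2\sigma\ge\lambda I$ for some $\lambda>0$. For instance, $|p|^s$ with $s>1$ and $|p|+|p|^2$ are regular in $\mathbb R^n\setminus\{0\}$.

For a state $u\in C^1(\bar\Omega)$ we have $\nabla u=(\partial_\nu u)\nu$ on $\partial\Omega$. We set

$$S=\{s\nabla u(x):\ x\in\partial\Omega,\ 0\le s\le1\}.\tag{2.2}$$

**Proposition 2.1** *Let $\sigma\in\mathcal C_{\lambda,\Lambda}$ and $f\ge f_0>0$. Suppose each boundary point is touched by an interior ball of radius $r_0$. Then $u\in C^1(\bar\Omega)$ and $\partial_\nu u\le-f_0r_0/(n\Lambda)$, so $S$ contains the ball of radius $f_0r_0/(n\Lambda)$ about the origin. If also $\sigma\in C^{2,\alpha}_{loc}$ and $f\in C^\alpha(\bar\Omega)$, then $u\in C^{2,\alpha}(\bar\Omega)$.*

**Proof :** The regularity statements are the global gradient Hölder estimate of [17], applied to mollifications of $\sigma$, and Schauder theory [11]. By comparison, $u\ge0$. On an interior ball with center $x_1$, the function $\psi=f_0(r_0^2-|x-x_1|^2)/(2n\Lambda)$ satisfies $-\operatorname{div}D\sigma(\nabla\psi)\le f_0$. Hence $u\ge\psi$ there, which bounds $\partial_\nu u$. Finally, $\nu$ takes every direction. ∎

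If $u$ is concave, monotonicity of $\nabla u$ shows that $S$ contains the whole range of $\nabla u$. Outside that range the experiment does not test the law.

The following examples show the role of three of our assumptions. In each, $\Omega$ is the unit disc.

**Example 2.1 :** *The state alone is not sufficient.* Let $u=(1-|x|^2)/2$ and $f=2$. Then $u$ is the state of $|p|^2/2+\tau$ for every $C^2$-small $\tau$ that is harmonic near the closed unit disc.

**Example 2.2 :** *The flux law must have a potential.* For the same $u$, consider the maps $p\mapsto p+s\chi(|p|^2)p^\perp$, with $\chi\in C_c^\infty(\mathbb R)$ and $s$ small. They are monotone, and all give the same source and boundary flux.

**Example 2.3 :** *Arbitrary boundary values cannot be allowed.* Let $u=x_1x_2$ and $f=0$. The laws $|p|^2/2+s(p_1^2-p_2^2)/2$, $|s|<1$, have fluxes that differ by multiples of $(x_2,-x_1)$. This field is divergence free and tangent to $\partial\Omega$.

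## 3 Identifiability

**Theorem 3.1** *Let $(u,q)$ and $(u,\tilde q)$ be equilibria for laws $\sigma$ and $\tilde\sigma$, with the same state $u\in C^1(\bar\Omega)$ and the same boundary flux. Suppose that one of the following holds:*

*(a) $\sigma$ is regular in $\mathbb R^n$, and $\partial_\nu u<0$ on $\partial\Omega$;*

*(b) $\sigma$ is regular in $\mathbb R^n\setminus\{0\}$, and $\tilde\sigma$ is locally $C^{1,1}$ there.*

*Then $\tilde\sigma-\sigma$ is constant on $S$.*

In case (a), $\tilde\sigma$ need be neither differentiable nor strictly convex.

We prepare the proof with five lemmas. Put $O=\mathbb R^n$ in case (a) and $O=\mathbb R^n\setminus\{0\}$ in case (b). Define

$$\begin{aligned}
S^+&=\{0\}\cup\{-s\nu(x):\ x\in\partial\Omega,\ 0\le s\le-\partial_\nu u(x)\},\\
G&=\{p\ne0:\ |p|<-\partial_\nu u(x)\text{ for all }x\in\partial\Omega\text{ with }\nu(x)=-p/|p|\},\\
K&=\{x\in\Omega:\ u(x')\le u(x)+\nabla u(x)\cdot(x'-x)\text{ for all }x'\in\bar\Omega\}.
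\end{aligned}$$

In case (a) we add the origin to $G$. Then $G$ is star-shaped and contains a ball about $0$, and $S=S^+$. In both cases $S^+$ is compact and star-shaped. For $A\subset\mathbb R^n$ we write

$$X(A)=\{x\in K:\ \nabla u(x)\in A\}.$$

**Lemma 3.1** *The set $G$ is open and is contained in $S^+\cap\nabla u(K)$. Every nonzero $p\in S^+\setminus G$ equals $\nabla u(x_0)$ for some $x_0\in\partial\Omega$ with $\nu(x_0)=-p/|p|$.*

**Proof :** Openness follows from compactness of $\partial\Omega$ and continuity of $\nu$ and $\partial_\nu u$. Since $\nu$ takes every direction, $G\subset S^+$.

Let $0\neq p\in G$, and suppose that $u(x)-p\cdot x$ attains its maximum over $\bar\Omega$ at $x_0\in\partial\Omega$. Since $u=0$ on $\partial\Omega$, the point $x_0$ maximizes $-p\cdot x$, so $\nu(x_0)=-p/|p|$. The outer normal derivative of $u-p\cdot x$ at $x_0$ is then $\partial_\nu u(x_0)+|p|<0$, which is impossible at a maximum. The maximum is therefore interior, and $p\in\nabla u(K)$. In case (a), $u$ has a positive maximum, so $0\in\nabla u(K)$ too.

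Now let $0\ne p\in S^+\setminus G$. The set $\{x\in\partial\Omega:\nu(x)=-p/|p|\}$ is convex. On it, $-\partial_\nu u$ takes a value $\ge|p|$ and a value $\le|p|$. Hence it takes the value $|p|$. ∎

The hypotheses on the two equilibria say that the bounded field $w=\tilde q-q$ satisfies

$$\int_\Omega w\cdot\nabla\zeta=0\qquad\text{for all }\zeta\in H^1(\Omega).\tag{3.1}$$

**Lemma 3.2** *Let $\tau=\tilde\sigma-\sigma$, $x_0\in\partial\Omega$ and $\nu_0=\nu(x_0)$. If $p_0=\nabla u(x_0)\in O$, the one-sided derivatives satisfy $\tau'(p_0;\nu_0)\ge0$ and $\tau'(p_0;-\nu_0)\ge0$.*

**Proof :** For $h>0$ let

$$\zeta_h(x)=\big(h^2+\nu_0\cdot(x-x_0)-|x-x_0|^2\big)_+,\qquad \omega_h=\{x\in\Omega:\zeta_h(x)>0\}.\tag{3.2}$$

By convexity of $\Omega$, the nonempty open set $\omega_h$ lies in $B_h(x_0)$. On it, $\nabla\zeta_h=\nu_0+O(h)$. By (3.1), the mean of $w\cdot\nu_0$ over $\omega_h$ is $O(h)$.

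On the other hand, $\partial\tilde\sigma$ is upper semicontinuous and $D\sigma$ is continuous near $p_0$. Hence $\pm w\cdot\nu_0\le\tau'(p_0;\pm\nu_0)+o(1)$ a.e. on $\omega_h$. Let $h\to0$. ∎

We shall use the following standard facts.

(F1) If $|v(x')-v(x)-\xi(x)\cdot(x'-x)|\le c|x'-x|^2$ for all $x$ in a set $E$ and all $|x'-x|\le r$, then $\xi$ is locally Lipschitz on $E$. To see this, subtract the expansions at two points at distance $d$ and evaluate on a ball of radius $d$.

(F2) The subdifferential of a convex, or semiconvex, function is differentiable at almost every $p$ [20, Theorem 13.51]. That is,

$$\sup_{\xi\in\partial\sigma(p')}|\xi-D\sigma(p)-D^2\sigma(p)(p'-p)|=o(|p'-p|).$$

(F3) A $W^{1,1}_{loc}$ function is differentiable in the $L^1$ sense almost everywhere [9, §6.1]. Its first order Taylor remainder has mean absolute value $o(s)$ on balls of radius $s$.

**Lemma 3.3** *Almost everywhere on $X(G)$, the matrix $M=-D^2u$ exists and is positive semidefinite. For Borel sets $A\subset G$ and Borel functions $\phi\ge0$,*

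$$\int_{X(A)}\phi(\nabla u)\det M\,dx=\int_A\phi\,dp.\tag{3.3}$$

*For almost every $x\in X(G)$ with $\det M(x)>0$, both laws are twice differentiable at $p=\nabla u(x)$, and*

$$M(x):D^2\sigma(p)=f(x)=M(x):D^2\tilde\sigma(p).\tag{3.4}$$

**Proof :** Fix a point of $X(G)$. By continuity, $\nabla u$ maps a ball $B$ about it into a ball on which $\lambda I\le D^2\sigma\le\Lambda I$, for some $\lambda,\Lambda>0$. Difference quotients give $u\in H^2_{loc}(B)$.

For $x\in K\cap\frac12B$, put $p=\nabla u(x)$ and

$$v(x')=u(x)+p\cdot(x'-x)-u(x')\ge0.$$

Let $\eta=D\sigma(p)-D\sigma(\nabla u)-\frac\lambda2\nabla v$. Then $\eta\cdot\nabla v\ge\frac\lambda2|\nabla v|^2$ and $|\eta|\le2\Lambda|\nabla v|$ in $B$. Consider the matrix $\frac\lambda2I+\eta\otimes\eta/(\eta\cdot\nabla v)$, with the second term omitted where $\nabla v=0$. It is bounded and uniformly elliptic, and it maps $\nabla v$ to $D\sigma(p)-D\sigma(\nabla u)$, whose divergence is $f$.

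Since $v(x)=0$, the inhomogeneous Harnack inequality [11, Theorems 8.17 and 8.18] gives $\sup_{B_s(x)}v\le cs^2$ for small $s$, uniformly in $x$. By (F1), $\nabla u$ is locally Lipschitz on $X(G)$. Its differential along this set agrees a.e. with $D^2u$. Since $-\nabla u$ is monotone on $K$, we have $M\ge0$ at almost every point of $X(G)$.

The area formula gives (3.3) with the factor $\#X(\{p\})$ on the right. This factor is at least one by Lemma 3.1. If $x\in X(\{p\})$, then $-x$ is a subgradient at $p$ of the convex function $p\mapsto\max_{x'\in\bar\Omega}(u(x')-p\cdot x')$. So the factor equals one for almost every $p$.

By (3.3), $\det M=0$ a.e. on $X(A)$ whenever $A$ is null. Thus, for almost every $x\in X(G)$ with $\det M(x)>0$, fact (F2) holds for both laws at $p=\nabla u(x)$. We may also suppose that (F3) holds for $\nabla u$ at $x$, and that $x$ is a Lebesgue point of $f$. Using the continuity of $\nabla u$, we obtain

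$$s^{-n}\int_{B_s(x)}\big|\tilde q(x')-D\tilde\sigma(p)+D^2\tilde\sigma(p)M(x)(x'-x)\big|\,dx'=o(s).$$

Test $-\operatorname{div}\tilde q=f$ against a mollifier of radius $s$ centered at $x$, and let $s\to0$. This gives the second equality in (3.4). The first is proved in the same way. ∎

If $\Sigma\subset G$ has compact closure in $O$, then $D^2\sigma\ge\lambda I$ a.e. on $\Sigma$ for some $\lambda>0$. Hence (3.4) gives

$$\operatorname{tr}M\le L:=\|f\|_\infty/\lambda\qquad\text{a.e. on }X(\Sigma)\cap\{\det M>0\}.\tag{3.5}$$

Now let $\tau$ be any function that is continuous on $\mathbb R^n$ and locally semiconvex in $G$, and let $t>0$. We call $p$ a *contact point with vertex $y$* if it maximizes $\tau-\frac t2|\cdot-y|^2$ over $S^+$. Let $A_t$ be the set of points of $G$ that are contact points for some vertex. It is relatively closed in $G$ and increases with $t$. Integrands containing the factor $\det M$ are taken to be zero where that factor vanishes.

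**Lemma 3.4** *At each $p\in A_t$ the function $\tau$ is differentiable, and the vertex is $T_t(p)=p-t^{-1}D\tau(p)$. Moreover $D^2\tau\le tI$ a.e. on $A_t$, and for Borel sets $A\subset A_t$,*

$$|T_t(A)|\le\int_{X(A)}\det M\,\det\big(I-t^{-1}D^2\tau(\nabla u)\big)\,dx.\tag{3.6}$$

**Proof :** Near a point of $A_t$, the function $\tau$ lies below a paraboloid that touches it at that point. By semiconvexity it also lies above one. This gives the first two assertions and, by (F1), shows that $T_t$ is locally Lipschitz on $A_t$. The area formula yields $|T_t(A)|\le\int_A\det(I-t^{-1}D^2\tau)\,dp$. Apply (3.3). ∎

**Lemma 3.5** *Suppose in addition that $M:D^2\tau(\nabla u)=0$ a.e. on $X(G)\cap\{\det M>0\}$. Let $Y$ be a ball, and let $\Sigma\subset G$ have compact closure in $O$. Then it is impossible that, for all small $t$ and all $y\in Y$, every contact point with vertex $y$ lies in $\Sigma\setminus\{y\}$.*

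**Proof :** Suppose that this happens. Put $m=\max_{S^+}\tau$, $d=\operatorname{diam}(S^+\cup Y)$ and $A=\{p\in A_t:T_t(p)\in Y\}$. Then $A\subset\Sigma$ and $T_t(A)=Y$.

Let $p\in A$ have vertex $y$. Comparison with a maximum point of $\tau$ gives $m-\tau(p)\le td^2$. Also $D\tau(p)=t(p-y)\ne0$, and $p$ is interior to $S^+$, so $\tau(p)<m$.

The matrix $M^{1/2}(I-t^{-1}D^2\tau)M^{1/2}$ is positive semidefinite, with trace $\operatorname{tr}M\le L$. Its determinant is therefore at most $L^n$, *independently of $t$*. By (3.6),

$$|Y|\le L^n\,\big|\{x\in\Omega:\ 0<m-\tau(\nabla u(x))\le td^2\}\big|.$$

As $t\to0$ these sets decrease to the empty set, which is a contradiction. ∎

**Proof of Theorem 3.1 :** Let $\tau=\tilde\sigma-\sigma$. It is locally semiconvex in $O$, and by (3.4) it satisfies the hypothesis of Lemma 3.5. Put $m=\max_{S^+}\tau$.

*Step 1: $m=\tau(0)$.* Otherwise there is $r>0$ with $\max_{\bar B_r}\tau<m$. Take $Y=B_{r/2}$. For small $t$, every contact point $p$ with vertex $y\in Y$ has $m-\tau(p)\le td^2$, and therefore $|p|>r$.

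Suppose $p\notin G$. By Lemma 3.1, $p=\nabla u(x_0)$ with $\nu_0=\nu(x_0)=-p/|p|$. Since $p+s\nu_0\in S^+$ for small $s>0$, maximality and Lemma 3.2 give

$$0\le\tau'(p;\nu_0)\le t(p-y)\cdot\nu_0\le t(|y|-|p|)<0,$$

which is absurd. All these contact points thus lie in $\Sigma=G\setminus\bar B_r$. This contradicts Lemma 3.5.

*Step 2: case (b).* Here $\tau$ is locally $C^{1,1}$ in $O$, and Lemma 3.2 says that $D\tau(p_0)\cdot\nu_0=0$. Hence Step 1 applies to $-\tau$ as well, and $\tau=\tau(0)$ on $S^+$. The segments of $S$ for which $\partial_\nu u>0$ are reached by applying this result to $-u$, $-f$ and the laws $\sigma(-\,\cdot)$, $\tilde\sigma(-\,\cdot)$.

*Step 3: case (a).* The set $Z=\{p\in G:\tau(p)=m\}$ is relatively closed in the connected set $G$, and contains $0$ by Step 1. If $Z\neq G$, some $p_1\in Z$ is a limit of points of $G\setminus Z$. Choose $s>0$ with $\bar B_{2s}(p_1)\subset G$, and a closed ball $Y\subset B_s(p_1)\setminus Z$.

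A contact point $p$ with vertex $y\in Y$ satisfies

$$m-\tau(p)+\tfrac t2|p-y|^2\le\tfrac t2|p_1-y|^2.$$

Hence $p\in B_{2s}(p_1)$. For small $t$ we also have $m-\tau(p)<\min_Y(m-\tau)$, so $p\ne y$. This contradicts Lemma 3.5, and therefore $\tau=m$ on $G$.

On each ray from the origin, the part of $S\setminus G$ is a segment, possibly a point, that starts in $\bar G$. By Lemmas 3.1 and 3.2, both one-sided derivatives of $\tau$ along the ray are nonnegative on this segment. The derivative along the ray thus vanishes wherever it exists. Since $\tau$ is locally Lipschitz, $\tau=m$ on $S$. ∎

The variational structure allows us to dispense with spatial resolution in the interior data.

**Corollary 3.1** *Theorem 3.1 remains true if the state $\tilde u$ of $\tilde\sigma$ is only assumed to be such that $\nabla\tilde u$ and $\nabla u$ have the same distribution under Lebesgue measure on $\Omega$.*

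**Proof :** Since $q\in\partial\sigma(\nabla u)$, we have

$$0=\int_\Omega\big(\sigma(\nabla\tilde u)-\sigma(\nabla u)\big)\ge\int_\Omega q\cdot\nabla(\tilde u-u)=\int_\Omega f(\tilde u-u).$$

Exchanging the two laws gives $\int_\Omega f(\tilde u-u)\ge0$, so equality holds throughout. In both cases (a) and (b), $\sigma$ is strictly convex. Hence $\tilde u=u$. ∎

## 4 Stability estimates

In this section $\sigma$ and $u\in C^1(\bar\Omega)$ are as in case (a), with $-R\le\partial_\nu u\le-\rho<0$. We let $L$ be the constant in (3.5) for $\Sigma=G$. For $\tau\in C^{1,1}_{loc}(\mathbb R^n)$ define

$$e_\tau=\min\big\{|M:D^2\tau(\nabla u)|,\ |D^2\tau(\nabla u)|(\det M)^{1/n}\big\},\qquad b_\tau=\max_{\partial\Omega}|\nu\cdot D\tau(\nabla u)|.$$

Here $|\cdot|$ is the operator norm. The function $e_\tau$ is defined on $X(G)$, and is taken to be zero outside $X(G)$ and where $\det M=0$.

**Proposition 4.1** *There is a constant $c$, depending only on $n,\rho,R,L$ and $|\Omega|$, such that*

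$$\operatorname{osc}_S\tau\le c\,\big(\|e_\tau\|_{L^n(\Omega)}+b_\tau\big)\qquad\text{for all }\tau\in C^{1,1}_{loc}(\mathbb R^n).\tag{4.1}$$

**Proof :** Let $\theta\in(0,1)$ and $\kappa\in(0,\rho/2)$ be small, and let $J$ be a large integer; all three are fixed below. Take any $t_0>0$ with $\|e_\tau\|_{L^n}+b_\tau\le\kappa t_0$. Put $Y=B_{\rho/2}$ and $m=\max_S\tau$. We shall show that

$$\big|\{p\in Y:\ \tau(p)\ge m-2R^2\theta^{-J}t_0\}\big|>\tfrac12|Y|.\tag{4.2}$$

The same bound for $-\tau$ then provides a point belonging to both sets. This gives $\operatorname{osc}_S\tau\le4R^2\theta^{-J}t_0$, and hence (4.1).

Let $t\ge t_0$, and let $p$ be a contact point with vertex $y\in Y$. If $p\notin G$, then $|p|\ge\rho$, and the computation of Step 1 gives $-b_\tau\le t(|y|-|p|)<-t\rho/2$. This is impossible. Hence $p\in A_t$. Since $|p-y|\le2R$, we also have

$$|D\tau(p)|\le2Rt,\qquad m-\tau(p)\le2R^2t.\tag{4.3}$$

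Set $t_j=\theta^{-j}t_0$ and $P_j=\{p\in A_{t_j}:|D\tau(p)|\le2Rt_j\}$. These sets increase with $j$. Hence there is $j\in\{1,\dots,J\}$ with

$$|X(P_j\setminus P_{j-1})|\le|\Omega|/J.$$

Fix $t=t_j$ and $A=\{p\in A_t:T_t(p)\in Y\}$. Then $A\subset P_j$ and $T_t(A)=Y$. Split $A$ into $A'=A\setminus P_{j-1}$ and $A''=A\cap P_{j-1}$.

We claim that wherever $D^2\tau\le atI$ with $0\le a\le1$,

$$\det M\,\det(I-t^{-1}D^2\tau)\le\det M+(L+s)^n-L^n,\qquad s=aL+e_\tau/t.\tag{4.4}$$

Suppose first that $e_\tau=|M:D^2\tau|$. The matrix $N=M^{1/2}(aI-t^{-1}D^2\tau)M^{1/2}$ is positive semidefinite, with trace at most $s$. The left side of (4.4) therefore equals $\det((1-a)M+N)\le\det(M+sI)$. If instead $e_\tau$ is the second term of the minimum, the left side is at most $((\det M)^{1/n}+s)^n$. In both cases (4.4) follows, since $\prod(m_i+s)-\prod m_i$ increases with each $m_i\in[0,L]$.

On $A'$ we take $a=1$. By (3.6),

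$$|T_t(A')|\le\int_{X(A')}(2L+e_\tau/t)^n\le2^n\big((2L)^n|\Omega|/J+\kappa^n\big).$$

On $A''$ we can take $a=\theta$. By (3.6), (3.3) and Minkowski's inequality,

$$|T_t(A'')|\le|A''|+\big((1+\theta)L|\Omega|^{1/n}+\kappa\big)^n-L^n|\Omega|.$$

Finally, $|p-T_t(p)|=|D\tau(p)|/t\le2R\theta$ on $A''$, so $A''\subset B_{\rho/2+2R\theta}$.

Since $|Y|\le|T_t(A')|+|T_t(A'')|$, these estimates give $|A''\cap Y|>|Y|/2$ once $\theta$, $\kappa$ and $1/J$ are small enough. The choice depends only on $n,\rho,R,L,|\Omega|$. Together with (4.3), this proves (4.2). ∎

The first consequence is Lipschitz stability with respect to the equation error.

**Corollary 4.1** *For a law $\tilde\sigma\in C^{1,1}_{loc}(\mathbb R^n)$, put $\tilde f=-\operatorname{div}D\tilde\sigma(\nabla u)$ and $\tilde g=\nu\cdot D\tilde\sigma(\nabla u)$. Then*

$$\operatorname{osc}_S(\tilde\sigma-\sigma)\le c\,\big(\|\tilde f-f\|_{L^n(\Omega)}+\|\tilde g-g\|_{L^\infty(\partial\Omega)}\big).$$

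**Proof :** We have $u\in H^2_{loc}(\Omega)$, so $\tilde f\in L^2_{loc}(\Omega)$. The proof of (3.4) gives $e_{\tilde\sigma-\sigma}\le|\tilde f-f|$. ∎

The second consequence involves only the quantities that appear in $(\mathcal P_\varepsilon)$.

**Theorem 4.1** *Let $\sigma\in\mathcal C_{\lambda,\Lambda}$ have a state $u\in C^{2,\alpha}(\bar\Omega)$ with $\partial_\nu u<0$. For $\tilde\sigma\in\mathcal C_{\lambda,\Lambda}$ and an admissible pair $(v,r)$, put*

$$\Theta=\mathcal E(\tilde\sigma,v,r)^{1/2}+\|v-u\|_{L^2}^{1/2}+\|r\cdot\nu-g\|_{H^{-1/2}}.$$

*If $\Theta\le1$, then*

$$\operatorname{osc}_S(\tilde\sigma-\sigma)\le c\,\Theta^\gamma,\qquad\gamma=\frac{\alpha}{\alpha+2n(n+2)},$$

*with $c$ independent of $\tilde\sigma$, $v$ and $r$.*

**Proof :** Put $\tau=\tilde\sigma-\sigma$ and $w=D\tau(\nabla u)$. Then $|D^2\tau|\le\Lambda$, and $w$ is Lipschitz with constant $c$.

*Step 1: a weak residual.* Let $\xi=r-D\tilde\sigma(\nabla v)$. Since $D^2\tilde\sigma\le\Lambda I$, the last integrand in (2.1) is at least $|\xi|^2/(2\Lambda)$. Hence $\|\xi\|_{L^2}\le c\Theta$. Strong monotonicity gives

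$$\lambda\|\nabla(v-u)\|_{L^2}^2\le-\int_\Omega\xi\cdot\nabla(v-u)+\int_\Omega\big(f+\operatorname{div}D\tilde\sigma(\nabla u)\big)(v-u).$$

The factor $f+\operatorname{div}D\tilde\sigma(\nabla u)$ is bounded by $c$, so $\|\nabla(v-u)\|_{L^2}\le c\Theta$. Now

$$w=(r-q)-\xi-\big(D\tilde\sigma(\nabla v)-D\tilde\sigma(\nabla u)\big),$$

and $r-q$ is divergence free. Therefore

$$\Big|\int_\Omega w\cdot\nabla\zeta\Big|\le c\,\Theta\|\zeta\|_{H^1}\qquad\text{for all }\zeta\in H^1(\Omega).\tag{4.5}$$

Taking $\zeta$ linear bounds the mean of $w$, and thus $|w|\le c$.

Let $\tau_h=\tau*\chi_h$, where $\chi_h$ is an even mollifier of small radius $h$. Then $|\tau_h-\tau|\le\Lambda h^2$, $|D\tau_h-D\tau|\le\Lambda h$ and $|D^2\tau_h|\le\Lambda$.

*Step 2: the boundary term.* Use the function (3.2) in (4.5). We have $\|\zeta_h\|_{H^1}\le c|\omega_h|^{1/2}$. Since $\partial\Omega$ is $C^2$, we also have $|\omega_h|\ge h^{n+1}/c$. Dividing by $|\omega_h|$, we obtain

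$$b_{\tau_h}\le ch+c\,\Theta h^{-(n+1)/2}.$$

*Step 3: the interior term.* Put $s=h^{\alpha/4}$. Let $x\in X(G)$ satisfy $M=M(x)\ge sI$ and $\operatorname{dist}(x,\partial\Omega)>h/s$. Set $p=\nabla u(x)$ and

$$\zeta(x')=\det M\,\chi_h(M(x'-x)).$$

This function is supported in $\bar B_{h/s}(x)$, with $\|\nabla\zeta\|_{L^1}\le c/h$ and $\|\zeta\|_{H^1}\le ch^{-1-n/2}$. A linear change of variables gives

$$\int_\Omega D\tau\big(p-M(x'-x)\big)\cdot\nabla\zeta(x')\,dx'=M:D^2\tau_h(p).$$

On the support of $\zeta$, the point $p-M(x'-x)$ differs from $\nabla u(x')$ by at most $c(h/s)^{1+\alpha}$. Hence (4.5) yields

$$e_{\tau_h}(x)\le ch^\alpha s^{-1-\alpha}+c\,\Theta h^{-1-n/2}\le ch^{\alpha/2}+c\,\Theta h^{-1-n/2}.$$

Where the least eigenvalue of $M$ is below $s$, the second term of the minimum gives $e_{\tau_h}\le cs^{1/n}$. Within distance $h/s$ of the boundary we have $e_{\tau_h}\le c$, on a set of measure at most $ch/s$.

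Applying Proposition 4.1 to $\tau_h$, we conclude that

$$\operatorname{osc}_S\tau\le c\big(h^{\alpha/(4n)}+\Theta h^{-1-n/2}\big).$$

Choose $h$ to be a small fixed multiple of $\Theta^{4n\gamma/\alpha}$, or let $h\to0$ if $\Theta=0$. ∎

## 5 Convergence as $\delta\to0$

We return to $(\mathcal P_\varepsilon)$, with data satisfying

$$\|z-u\|_{L^2}^2+\|g^\delta-g\|_{H^{-1/2}}^2\le\delta^2.$$

**Theorem 5.1** *Let $\mathcal A\subset\mathcal C$ be closed under locally uniform convergence, and let $\sigma\in\mathcal A$ have a state $u\in C^1(\bar\Omega)$. Suppose either that (a) holds, in which case $\mathcal A=\mathcal C$ is allowed, or that (b) holds for every $\tilde\sigma\in\mathcal A$. Then $(\mathcal P_\varepsilon)$ has solutions. The laws $\sigma_\delta$ of any choice of solutions satisfy*

$$\operatorname{osc}_S(\sigma_\delta-\sigma)\to0\qquad\text{as }\delta\to0,$$

*uniformly in $0<\varepsilon\le1$. If moreover $\mathcal A\subset\mathcal C_{\lambda,\Lambda}$, $u\in C^{2,\alpha}(\bar\Omega)$ and $\partial_\nu u<0$, then the error is $O(\delta^{\gamma/2})$.*

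**Proof :** Consider $\sigma_k\in\mathcal A$ and admissible pairs $(v_k,r_k)$ with bounded total energy. The bounds defining $\mathcal C$ give two-sided quadratic bounds for $\sigma_k$ and $\sigma_k^*$. Hence $(v_k,r_k)$ is bounded in $H_0^1\times L^2$.

Along a subsequence, $(v_k,r_k)$ converges weakly to an admissible pair $(v,r)$. We may also suppose that $\sigma_k\to\tilde\sigma\in\mathcal A$ and $\sigma_k^*\to\tilde\sigma^*$ locally uniformly. For bounded measurable fields $\xi$ and $\pi$,

$$\mathcal E(\sigma_k,v_k,r_k)\ge\int_\Omega\big(\xi\cdot\nabla v_k-\sigma_k^*(\xi)-fv_k+\pi\cdot r_k-\sigma_k(\pi)\big).$$

Passing to the limit, and then taking the supremum over $\xi$ and $\pi$, gives

$$\mathcal E(\tilde\sigma,v,r)\le\liminf\mathcal E(\sigma_k,v_k,r_k).\tag{5.1}$$

The misfit terms are weakly lower semicontinuous, so $(\mathcal P_\varepsilon)$ has solutions.

Comparison with $(\sigma,u,q)$ shows that each solution $(\sigma_\delta,v_\delta,r_\delta)$ satisfies

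$$\|v_\delta-u\|_{L^2}\le2\delta,\qquad\|r_\delta\cdot\nu-g\|_{H^{-1/2}}\le2\delta,\qquad\mathcal E(\sigma_\delta,v_\delta,r_\delta)\le\varepsilon\delta^2.\tag{5.2}$$

Take any sequences $\delta_k\to0$ and $\varepsilon_k\le1$, and extract a subsequence as above. By (5.1) and (5.2), the limit is an equilibrium for $\tilde\sigma$ with state $u$ and boundary flux $g$. By Theorem 3.1, $\tilde\sigma-\sigma$ is constant on $S$. This proves the convergence.

Under the additional hypotheses, (5.2) gives $\Theta\le c\delta^{1/2}$, and Theorem 4.1 applies. ∎

**Remark 5.1** With exact data in case (a), no iteration between the variables is needed. The quantity $\tilde\sigma^*(r)=\sup_p(p\cdot r-\tilde\sigma(p))$ is jointly convex in $(\tilde\sigma,r)$. Minimizing $\mathcal E(\tilde\sigma,u,r)$ over $\tilde\sigma\in\mathcal C$ and admissible $r$ with $r\cdot\nu=g$ is therefore a convex problem. It is the analogue of the first step of Algorithm 4.2 in [8]. If $\sigma\in\mathcal C$, Theorem 3.1 shows that each of its solutions recovers $\sigma$ on $S$, up to a constant. For noisy data, Theorem 5.1 concerns global minimizers, and we make no claim about splitting iterations.

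## 6 The case of two space dimensions

In the plane, the law can be continued beyond $S$. The flux is also unnecessary if the law is known for small gradients, as it is for a material with a known elastic range.

We use the theorem of Iwaniec and Šverák [13]. It states that if $V\subset\mathbb R^2$ is a domain and $F\in W^{1,2}_{loc}(V;\mathbb R^2)$ satisfies $|DF|^2\le\mathcal K\det DF$ a.e., with $1\le\mathcal K\in L^1_{loc}(V)$, then $F$ is either constant or open and discrete.

**Theorem 6.1** *Let $n=2$, and let the laws $\sigma,\tilde\sigma\in C^{1,1}_{loc}(\mathbb R^2)$ have a common state $u\in C^2(\bar\Omega)$ with $\partial_\nu u<0$. Let $V$ be the component containing $0$ of the interior of $\nabla u(\bar\Omega)$. If $D\tilde\sigma=D\sigma$ on a set with an accumulation point in $V$, then $\tilde\sigma-\sigma$ is constant on $V$. This holds in particular if $\sigma$ is regular in $\mathbb R^2$ and the boundary fluxes agree.*

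**Proof :** Define $G$ as in case (a). Lemma 3.1 involves only $u$, and shows that $0\in G\subset V$.

If $p\notin\nabla u(\partial\Omega)$, the same lemma gives either $p\in G$ or $p\notin S$. In the first case, the boundary map $(\partial_\nu u)\nu$ can be deformed radially, without meeting $p$, to a large multiple of $-\nu$. In the second case it can be deformed to $0$. The degree of $\nabla u$ at $p$ is thus $1$ or $0$, and in particular is nonnegative.

The curve $\nabla u(\partial\Omega)$ and the set of critical values of $\nabla u$ are null. So almost every $p\in V$ has a preimage $x$ with $\det D^2u(x)>0$.

Put $\tau=\tilde\sigma-\sigma$. The Lipschitz field $D\tau(\nabla u)$ is divergence free, and $\nabla u$ is a local diffeomorphism at each such $x$. Hence, for almost every $p$, equation (1.2) holds at all such preimages.

Let $0<m_1\le m_2$ be the absolute values of the eigenvalues of $D^2u(x)$. In its eigenbasis, (1.2) reads $m_1\tau_{11}+m_2\tau_{22}=0$. Therefore

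$$|D^2\tau|^2\le2(\tau_{11}^2+\tau_{12}^2)\le2\frac{m_2}{m_1}\big(-\det D^2\tau\big).$$

Consider the locally Lipschitz map $F=(\partial_1\tau,-\partial_2\tau)$, for which $\det DF=-\det D^2\tau$. Let $\mathcal K\ge1$ be its least distortion function. Then $\mathcal K(p)\le2m_2/m_1$, and the area formula gives

$$\int_V\mathcal K\,dp\le\int_{\{\det D^2u>0\}}2\frac{m_2}{m_1}\,m_1m_2\,dx\le2\int_\Omega|D^2u|^2\,dx<\infty.$$

The zero set of $F$ is not discrete, so $F=0$ in $V$. The last assertion follows from Theorem 3.1. ∎

In conclusion, one experiment on a convex domain determines a regular anisotropic law on $S$, and the unregularized primal-dual method recovers it there. We have not decided whether convexity of $\Omega$ is necessary, whether $S$ can be enlarged when $n\ge3$, or whether uniqueness holds when both laws are merely convex. The exponent $\gamma$ is not claimed to be optimal.
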